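\documentclass[aps,pra,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem*{hyp}{Hypothesis $\mathsf{XOR}(k,a)$}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Matching lower bounds for random product formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized compiler \textsc{qDRIFT} simulates an $n$-qubit Hamiltonian of total strength $\lambda$ for time $t$, to diamond-norm error $\epsilon$, with $\CO(\lambda^2t^2/\epsilon)$ gates if a fresh circuit is drawn for every run. Chen, Huang, Kueng and Tropp showed that one circuit, drawn once, succeeds with probability $1-\delta$ if it has $\CO((n+\log(1/\delta))\lambda^2t^2/\epsilon^2)$ gates. This work asks whether any other method can do better. We allow mixtures of $M$ circuits built from arbitrary few-qubit gates and ancillas, and we let $1/\epsilon$ and $\lambda t/\epsilon$ range between a large constant and a polynomial in $n$. For worst-case local Hamiltonians, with locality depending on that polynomial, the optimal gate count per circuit is $\Theta(\lambda^2t^2/\epsilon+n\lambda^2t^2/(M\epsilon^2))$. It is attained by $M$ independent \textsc{qDRIFT} circuits. For a fixed input state, $n$ is replaced by $1$. These results are unconditional. The term $\log(1/\delta)$ has a different origin, since exhaustive search removes it. We prove that polynomial-time classical compilers must pay it in full for $\log(1/\delta)\le n^a$, assuming that random $k$-XOR instances with $n^a$ equations have no polynomial-size nondeterministic strong refutations. The proof turns an overly reliable compiler into certificates for the ground energy of random spin glasses.
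\end{abstract}

\maketitle

\section{Introduction}

A digital quantum simulation begins with a classical step. A compiler reads a Hamiltonian $H=\sum_{j=1}^L h_j$ on $n$ qubits and writes down a circuit that approximates $U=\e^{-\iu tH}$ to accuracy $\epsilon$. Lie--Trotter and Suzuki formulas visit every term, so their gate count grows with $L$~\cite{lloyd,childs}. Campbell's \textsc{qDRIFT} protocol~\cite{campbell} avoids this cost by sampling. With $\lambda=\sum_j\|h_j\|$, it multiplies $N$ independent copies of the random gate
\begin{equation}\label{eq:qdrift}
V=\exp\Big(-\iu\,\frac{\lambda t}{N}\,\frac{h_j}{\|h_j\|}\Big)\quad\text{with probability }\frac{\|h_j\|}{\lambda}.
\end{equation}
The channel obtained by averaging over all such products has error $\epsilon$ for $N=\CO(\lambda^2t^2/\epsilon)$.

Chen, Huang, Kueng and Tropp~\cite{chkt} separated the effect of sampling from the effect of averaging. They proved that a single product is accurate on all input states, with probability $1-\delta$, for
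\begin{equation}\label{eq:chkt}
N=\CO\Big(\big(n+\log(1/\delta)\big)\frac{\lambda^2t^2}{\epsilon^2}\Big),
\end{equation}
and that $n$ drops out when the input is fixed. They also gave commuting Hamiltonians on which the fluctuations of \textsc{qDRIFT} are as large as their bound allows. These examples limit the analysis of one protocol. They leave room for a compiler that selects terms more carefully, tunes the angles, or abandons product formulas altogether.

The best lower bound that we know for general circuits is due to Zlokapa, Allen and Harrow~\cite{zah}. It accommodates any prescribed term norms, and for many terms of equal norm it reads $\Omega(\lambda^2t^2/\epsilon)$. Since it also holds for averaged channels, it cannot detect the additional factor $n/\epsilon$ in Eq.~\eqref{eq:chkt}. Moreover, each term in its hard instances acts on qubits of its own, so the bound is at most linear in the system size.

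This leaves two questions. The first is whether the factor $n/\epsilon$ is the true price of using one circuit, and how many circuits must be mixed to avoid it. We show that, for parameters polynomial in $n$, the optimal gate count per circuit for a mixture of $M$ circuits is
\begin{equation*}
N=\Theta\Big(\frac{\lambda^2t^2}{\epsilon}+\frac{n}{M}\,\frac{\lambda^2t^2}{\epsilon^2}\Big).
\end{equation*}
The lower bound allows arbitrary few-qubit gates and any number of ancillas.

The second question concerns $\log(1/\delta)$. If we could test a sampled circuit, we would discard the bad samples and this term would disappear. Ref.~\cite{chkt} remarks that no easy test is available. But a compiler might conceivably become more reliable without testing anything. We show that any efficient classical compiler that substantially improves on the term $\log(1/\delta)$ \emph{yields} a way to certify tight bounds on the ground energy of random spin glasses, at densities where no such certificates are known. Under the hypothesis that none exist, Eq.~\eqref{eq:chkt} is optimal in all of its parameters at once. Table~\ref{table} summarizes the results.

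\begin{table}[t]
\begin{tabular}{llll}
\hline
Setting & Gates per circuit & Upper bound & Lower bound\\ \hline
unlimited mixing & $\lambda^2t^2/\epsilon$ & \cite{campbell} & \cite{zah} for $n\gtrsim\lambda^2t^2/\epsilon$; Theorem~\ref{thm:lower}\\
one circuit & $n\tau^2$ & \cite{chkt} & Theorem~\ref{thm:lower}\\
$M$ circuits & $\lambda^2t^2/\epsilon+n\tau^2/M$ & Theorem~\ref{thm:upper}\quad & Theorem~\ref{thm:lower}\\
$M$ circuits, fixed input & $\lambda^2t^2/\epsilon+\tau^2/M$ & Theorem~\ref{thm:upper} & Theorem~\ref{thm:lower}\\
$M$ circuits, efficient compiler\quad & $\lambda^2t^2/\epsilon+(n+\log\frac1\delta)\tau^2/M$\quad & Theorem~\ref{thm:upper} & Theorem~\ref{thm:confidence} (conditional)\\ \hline
\end{tabular}
\caption{\emph{Optimal worst-case gate counts up to constants}, with $\tau=\lambda t/\epsilon$. Our lower bounds hold in the regime~\eqref{eq:regime}. The last one assumes Hypothesis $\mathsf{XOR}(k,a)$ and $\log(1/\delta)\le n^a$.}
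\label{table}
\end{table}

Several ingredients have precedents. The upper bound is a short extension of Ref.~\cite{chkt}. It uses their form of the mixing lemma~\cite{campbellmix,hastings} and concatenates the martingales of several samples, as is also done in Ref.~\cite{steer}. The number of circuits that a mixture must retain has recently been studied for randomized synthesis~\cite{howmany}. Counting circuit descriptions is a standard route to lower bounds~\cite{knill}, and the two-body, one-circuit case of Theorem~\ref{thm:lower} is a close relative of the lower bounds for sketching graph cuts~\cite{andoni,carlson}. The idea that compression produces certificates comes from Refs.~\cite{fs,drucker}. Hypotheses like ours are known to rule out efficient algorithms that \emph{always} find a string outside, or far from, the range of a given map~\cite{chenli,rwz,lrz}. Theorem~\ref{thm:confidence} concerns algorithms that are allowed to fail and to output any circuit, and it determines how failure probability, accuracy and circuit size trade against each other.

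\paragraph*{\textbf{Roadmap}}
Section~\ref{sec:results} states the results. Section~\ref{sec:idea} explains them through an example and outlines the proof. Appendix~\ref{sec:tools} lists the facts we import, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

Fix an integer $K\ge2$. A \emph{gate} is any unitary on at most $K$ qubits. A \emph{circuit} acts on the $n$ data qubits and on any number of ancillas, which start in $|0\rangle$ and are discarded at the end. In particular, a circuit may generate randomness of its own. For integers $M,N\ge1$, an \emph{$(M,N)$-mixture} is a channel $\CV=\sum_{l=1}^Mp_l\CV_l$, where $p$ is a probability vector and each $\CV_l$ is a circuit with at most $N$ gates. Its \emph{error} is the diamond distance $\frac12\|\CV-\CU\|_\diamond$ to the ideal channel $\CU(\rho)=U\rho U^\dagger$. Its \emph{error on an input} $\rho$ is $\frac12\|\CV(\rho)-\CU(\rho)\|_1$. A product formula for a $K$-local Hamiltonian is a circuit in this sense, whatever its angles.

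A \emph{$Z$-string} is a tensor product of Pauli $Z$ and identity matrices, and its weight is the number of $Z$ factors. An \emph{Ising Hamiltonian} is a real combination of $Z$-strings. Its \emph{strength} is the sum of the absolute values of its coefficients. We write $\tau=\lambda t/\epsilon$ throughout, and $\log$ has base $2$.

\subsection{Gate count for a mixture of $M$ circuits}

The protocol to beat draws $M$ independent \textsc{qDRIFT} products once, and then applies a uniformly random one of them in each run.

\begin{thm}[Mixing $M$ random product formulas]\label{thm:upper}
Let $H=\sum_jh_j$ act on $n$ qubits, let $\lambda=\sum_j\|h_j\|$, and let $0<\epsilon\le\lambda t$. Draw $M$ independent products of $N$ gates from Eq.~\eqref{eq:qdrift}, where
\begin{equation*}
N\ge\frac{4\lambda^2t^2}{\epsilon}+\frac{160\ln(2^{n+1}/\delta)}{M}\,\frac{\lambda^2t^2}{\epsilon^2}.
\end{equation*}
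With probability at least $1-\delta$, their uniform mixture has error at most $\epsilon$. For the error on a fixed input, $2^{n+1}$ can be replaced by $2$.
\end{thm}

For the lower bounds, fix an integer $r\ge1$ and reals $\gamma\in(0,1)$ and $A>0$. We work in the regime
\begin{equation}\label{eq:regime}
C_0\le1/\epsilon\le n^A,\qquad C_0\le\tau\le n^{(r-\gamma)/2}.
\end{equation}

\begin{thm}[Lower bound for arbitrary circuits]\label{thm:lower}
There are an absolute constant $C_0$ and a constant $c=c(K,r,\gamma,A)>0$ such that the following holds for all sufficiently large $n$, all $\lambda,t,\epsilon$ obeying Eq.~\eqref{eq:regime}, and all $M\ge1$.
\begin{enumerate}
\item[(i)] There is an $(r+1)$-local Ising Hamiltonian on $n$ qubits, of strength at most $\lambda$, for which every $(M,N)$-mixture with error at most $\epsilon$ obeys
\begin{equation}\label{eq:lower}
N\ge c\Big(\frac{\lambda^2t^2}{\epsilon}+\frac nM\,\frac{\lambda^2t^2}{\epsilon^2}\Big).
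\end{equation}
\item[(ii)] The same statement holds for the error on the fixed input $|+\rangle^{\otimes n}$, with $n/M$ replaced by $1/M$.
\end{enumerate}
\end{thm}

For $K\ge r+1$, the two theorems match. Setting $M=1$ shows that both the all-input and the fixed-input gate counts of Ref.~\cite{chkt} are optimal among all circuits at constant $\delta$. At the other end, suppose $\lambda^2t^2\ge\epsilon$. Then Campbell's count $\CO(\lambda^2t^2/\epsilon)$ is attainable precisely when $M=\Omega(n/\epsilon)$. Selecting the circuit therefore takes $\log(n/\epsilon)\pm\CO(1)$ random bits per run.

The range of $\tau$ is nearly as large as these Hamiltonians permit, because $\CO(n^{r+1})$ gates implement their evolution exactly. Terms of unbounded weight give an exponentially larger range.

\begin{cor}[Terms of unbounded weight]\label{cor:pauli}
Let $n$ be large, $C_0\le1/\epsilon\le2^n$ and $C_0\le\tau\le2^{n/8}$. For Ising Hamiltonians of unrestricted weight, the conclusions of Theorem~\ref{thm:lower} hold when a circuit means a product of $N$ rotations $\e^{-\iu\phi P}$ by arbitrary $n$-qubit Pauli strings $P$. Moreover, there is such a Hamiltonian for which a single circuit with error $\epsilon$ needs $\Omega(n^2\tau^2/\log(n\tau/\epsilon))$ two-qubit gates.
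\end{cor}

A Pauli rotation costs $\CO(n)$ two-qubit gates, so Eq.~\eqref{eq:chkt} matches the last bound up to the logarithm.

\subsection{Gate count for a small failure probability}

A compiler with unlimited time can inspect every outcome of the protocol in Theorem~\ref{thm:upper} and return an accurate one. It achieves $\delta=0$ at no cost in gates. A lower bound involving $\delta$ must therefore be computational.

Consider the diluted spin glass $G=\sum_{j=1}^Lb_jP_j$, where the $P_j$ are independent uniformly random $Z$-strings of weight $k$ on $n$ qubits and the $b_j$ are independent uniform signs. This is a random $k$-XOR instance. A union bound gives $\|G\|=\CO(\sqrt{nL})$ with high probability, far below the trivial bound $L$ when $L\gg n$. A \emph{$\beta$-verifier} is a Boolean circuit that reads an instance and a witness and has two properties. It never accepts an instance with $\|G\|>\beta L$, and at least a $1-\beta$ fraction of all instances have a witness that it accepts.

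\begin{hyp}
There is $\beta\in(0,1)$ such that the smallest $\beta$-verifier for $L=\lfloor n^a\rfloor$ terms of weight $k$ has size $n^{\omega(1)}$.
\end{hyp}

This unproven hypothesis is a nondeterministic, nonuniform variant of Feige's~\cite{feige}. It is false for $a>k/2$~\cite{aow}. For $1<a<k/2$, it is supported by sum-of-squares lower bounds~\cite{kmow}, and no nondeterministic method is known to violate it~\cite[Remark~6.11]{lrz}. The witnesses of Feige, Kim and Ofek~\cite{fko} do exist below $n^{k/2}$, but they improve on the trivial bound only by a vanishing fraction.

Let the parameters $\lambda,t,\epsilon,\delta,M,N$ depend on $n$, and let numerical inputs be rationals of polynomial length. An \emph{efficient compiler} for a class of Hamiltonians is a family of randomized Boolean circuits of size polynomial in $n$. Given any member of the class, it must output an $(M,N)$-mixture with error at most $\epsilon$, except with probability $\delta\le1/2$. Gates and probabilities may be listed in any format that allows their entries to be approximated efficiently. Every classical probabilistic polynomial-time algorithm with this guarantee qualifies.

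\begin{thm}[Lower bound for efficient compilers]\label{thm:confidence}
Assume Hypothesis $\mathsf{XOR}(k,a)$ for some $k$ and $a>1$. There are constants $C_0,c>0$, depending only on $k,a,\beta,K,r,\gamma,A$, with the following property. In the regime~\eqref{eq:regime}, every efficient compiler for $(k+r)$-local Ising Hamiltonians of strength at most $\lambda$ obeys
\begin{equation*}
N\ge c\Big(\frac{\lambda^2t^2}{\epsilon}+\frac{n+\min\{\log(1/\delta),\,n^a\}}{M}\,\frac{\lambda^2t^2}{\epsilon^2}\Big)
\end{equation*}
for all sufficiently large $n$.
\end{thm}

For $\log(1/\delta)\le n^a$ and $K\ge k+r$, this matches Theorem~\ref{thm:upper} up to a constant. Under the hypothesis, no efficient classical processing of the Hamiltonian improves the worst-case tail exponent of independent sampling by more than a constant factor in this range. A deterministic compiler ($\delta=0$, $M=1$) needs $\Omega(n^a\tau^2)$ gates, although almost every \textsc{qDRIFT} product with $\CO(n\tau^2)$ gates is accurate.

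\section{Instructive example and proof idea}\label{sec:idea}

This section is informal. The proofs do not depend on it.

\subsection{A bipartite Ising model}

Split the qubits into two halves. Couple each of the $m=n/2$ qubits on the left to $q$ qubits on the right, using random signs and equal strengths. Every coupling rotates by the angle $\lambda t/(mq)$. If we freeze the right half in a random basis state, each left qubit sees a sum of $q$ random signs and rotates by about $\lambda t/(m\sqrt q)$. A GHZ state aligned with these fields collects all $m$ rotations, for a total phase of $\lambda t/\sqrt q$. This exceeds $\epsilon$ as long as $q\ll\tau^2$.

An accurate simulation should therefore have to know a constant fraction of the $mq\approx n\tau^2$ couplings. Naming a coupling takes order $\log n$ bits, as does naming a gate. A mixture can distribute this information among its circuits, which suggests $MN\gtrsim n\tau^2$.

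\subsection{Proof idea for Theorems~\ref{thm:lower} and~\ref{thm:confidence}}

Replace the operators $Z_1,\dots,Z_m$ on the left by arbitrary $Z$-strings $P_1,\dots,P_m$. Freezing the right half now leaves $P(v)=\sum_jv_jP_j$, for a random vector $v$ of fields. Suppose that a compiler uses $MN\ll m\tau^2$ gates. Then many Hamiltonians receive the same output, and we argue in three steps.

\begin{enumerate}
\item[i.] \emph{Collisions certify.} If two Hamiltonians receive the same accurate output, their fields $v,v'$ make $\|P(v-v')\|$ small. The same is true of convex combinations of such fields.
\item[ii.] \emph{Collisions point in almost every direction.} Given the output, the fields $v_1,\dots,v_m$ are nearly martingale differences. By reweighting them one at a time, we steer their mean to a fixed multiple of a typical sign vector $b$. Hence $\|P(b)\|\ll m$, and a list of colliding Hamiltonians proves it.
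\item[iii.] \emph{Failures can be filtered out.} A randomized compiler fails on many inputs, and those could support false proofs. We use hashing to admit only $2^{\CO(m)}$ inputs. This is enough for step ii, because the fields only matter to constant precision. If $\log(1/\delta)\gg m$, no admitted input is likely to be a failure.
\end{enumerate}

For $P_j=Z_j$, step ii is already a contradiction, which gives Theorem~\ref{thm:lower}. For the strings of a spin glass, all three steps give a verifier. The exponent in step iii is $\CO(m)$, although the input has order $m\tau^2\log n$ bits. This is the source of the product $\log(1/\delta)\,\tau^2$ in Theorem~\ref{thm:confidence}.

\section{Discussion and outlook}

The two summands in $n+\log(1/\delta)$ come out of one concentration inequality, but they are necessary for different reasons. The first counts information that any accurate mixture must contain. The second reflects the hypothesized difficulty of bounding a ground energy.

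Our results have three limitations. \emph{(a)} They concern the worst Hamiltonian of a given strength, and the hard instances are not explicit. Structured Hamiltonians can be much cheaper. \emph{(b)} Theorem~\ref{thm:confidence} covers classical compilers. The verifier fixes the compiler's coins and reruns it, a step with no evident analogue for a quantum compiler. \emph{(c)} We have not optimized the constants, so the bounds say little at small system sizes. It would be interesting to know whether the leading constant in the tail exponent of \textsc{qDRIFT} is optimal too.

\appendix

\section{Imported facts}\label{sec:tools}

\begin{fact}[Freedman inequalities~\cite{tropp,pinelis}]\label{fact:freedman}
Let $Y_0,\dots,Y_J$ be a martingale of $d\times d$ matrices whose increments have operator norm at most $\varrho$. For $u>0$,
\begin{equation*}
\Pr\big[\|Y_J-Y_0\|\ge u\big]\le2d\exp\Big(-\frac{u^2/2}{J\varrho^2+\varrho u/3}\Big).
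\end{equation*}
For vector martingales with the Euclidean norm, the bound holds with $2$ in place of $2d$.
\end{fact}

\begin{fact}[Bias and mixing~{\cite[Appendix~C]{chkt}}]\label{fact:chkt}
The gate~\eqref{eq:qdrift} obeys $\|V-\BE V\|\le2\lambda t/N$ and $\|(\BE V)^N-U\|\le\lambda^2t^2/N$. A mixture of unitaries with mean $\bar V$ has error at most $2\|\bar V-U\|$. On a pure input $|\psi\rangle$, its error is at most $2\|(\bar V-U)|\psi\rangle\|_2$.
\end{fact}

Ref.~\cite{chkt} attributes the proof of this form of the mixing lemma to Allen and Zhao. The last fact is Chebyshev's inequality for a sum of indicators.

\begin{fact}\label{fact:pairwise}
If pairwise independent events have probabilities that sum to $\mu>0$, then none of them occurs with probability at most $1/\mu$.
\end{fact}

\section{Technical details and proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}: Concentration for a mixture}

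Let $\bar V$ be the average of the $M$ products, so that $\BE\bar V=(\BE V)^N$. Reveal the $MN$ gates one at a time and consider the conditional expectations of $\bar V$. Revealing gate $i$ of a product $V_N\cdots V_1$ changes this martingale by
\begin{equation*}
\tfrac1M(\BE V)^{N-i}(V_i-\BE V)V_{i-1}\cdots V_1,
\end{equation*}
which has norm at most $\varrho=2\lambda t/(MN)$. Apply Fact~\ref{fact:freedman} with $J=MN$ and $u=\epsilon/4$. Since $\epsilon\le\lambda t$, we have $J\varrho^2+\varrho u/3\le5\lambda^2t^2/(MN)$, and so
\begin{equation*}
\Pr\big[\|\bar V-\BE\bar V\|\ge\epsilon/4\big]\le2^{n+1}\exp\Big(-\frac{MN}{160\tau^2}\Big)\le\delta.
\end{equation*}
By Fact~\ref{fact:chkt}, the bias is at most $\epsilon/4$. Outside the exceptional event, the error is therefore at most $2(\epsilon/4+\epsilon/4)=\epsilon$. For a fixed input, purify it if necessary and apply the vector inequality to $\bar V|\psi\rangle$. \qed

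\subsection{The hard Hamiltonians}

The only property of circuits that we use is that they have short descriptions.

\begin{lemma}[Descriptions]\label{lem:description}
Let $\epsilon\le1/2$. Every $(M,N)$-mixture can be assigned a string of $\CO_K(MN\log(nMN/\epsilon))$ bits, called its description, such that mixtures with equal descriptions have diamond distance at most $2\epsilon$. The description can be computed efficiently from the output of a compiler.
\end{lemma}

\begin{proof}
Number the at most $KN$ active ancillas of each circuit in order of first use. Record the qubits of each gate, and record its entries precisely enough to determine it within operator norm $\epsilon/N$. Record each $p_l$ precisely enough to determine it within $\epsilon/M$. If two records agree, then corresponding circuits have diamond distance at most $\epsilon$ by telescoping. The probabilities contribute at most $\epsilon/2$ more.
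\end{proof}

Divide the qubits into a first register of size $\lceil n/2\rceil$ and a second of size $\lfloor n/2\rfloor$. On the first, fix $Z$-strings $P_1,\dots,P_m$, none equal to the identity. For $v\in\mathbb R^m$, write $P(v)=\sum_jv_jP_j$ and note that $\|P(v)\|\le\|v\|_1$. On the second, fix $qR$ distinct $Z$-strings $Q_{i,y}$ with $i\in[q]$ and $y\in[R]$. Here $q$ is odd and $R$ is a power of two.

A \emph{label} is an array $X=(x_{ji},y_{ji})_{j\in[m],i\in[q]}$ in $\CX=(\{\pm1\}\times[R])^{mq}$. Its rows are $X_1,\dots,X_m$. Given an angle $\theta>0$, define
\begin{equation}\label{eq:hard}
F_j=\frac1{\sqrt q}\sum_{i=1}^qx_{ji}\,Q_{i,y_{ji}},\qquad
H_X=\frac{\theta}{mt}\sum_{j=1}^mP_j\otimes F_j,\qquad U_X=\e^{-\iu tH_X}.
\end{equation}
The strength of $H_X$ is at most $\theta\sqrt q/t$. We will always have $\theta\le\lambda t$, and we take $\sqrt q$ to be the largest odd integer not exceeding $\lambda t/\theta$. The strength is then at most $\lambda$, and
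\begin{equation}\label{eq:q}
\frac{\lambda^2t^2}{9\theta^2}\le q\le\frac{\lambda^2t^2}{\theta^2}.
\end{equation}

For a basis state $|w\rangle$ of the second register, define the \emph{field} $v=v(X,w)$ by $v_j=\langle w|F_j|w\rangle$. With the second register in this state, $U_X$ acts on the first as $\exp(-\iu\theta P(v)/m)$. For fixed $w$ and uniform $X$, the $v_j$ are independent, and each is $q^{-1/2}$ times a sum of $q$ independent uniform signs. Consequently
\begin{equation}\label{eq:moments}
\BE v_j^2=1,\qquad\BE v_j^4\le3,\qquad\Pr[\,|v_j|<u\,]\le2u\quad\text{for all }u>0.
\end{equation}
For the last bound, note that the sum of signs is odd, that each value has probability at most $q^{-1/2}$, and that at most $2u\sqrt q$ odd integers have modulus below $u\sqrt q$.

From now on, $X$ and $w$ are independent and uniform, and $\sigma=\sigma(X)$ is any function of $X$ with values in $\{0,1\}^s$. Set
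\begin{equation}\label{eq:alpha}
\alpha=\frac{1+s/(mq)}{\log(2R)}.
\end{equation}
Let $\CF_j$ be the sigma algebra generated by $\sigma,w,X_1,\dots,X_j$, and let $\mu_j=\BE[v_j|\CF_{j-1}]$.

\begin{lemma}[Short descriptions do not predict the field]\label{lem:drift}
We have $\sum_{j=1}^m\BE\mu_j^2\le\alpha m$.
\end{lemma}

\begin{proof}
Let $\pi_{ji}$ be the conditional distribution of $(x_{ji},y_{ji})$ given $\sigma,X_1,\dots,X_{j-1}$. It does not depend on $w$, and
\begin{equation*}
\mu_j=\frac1{\sqrt q}\sum_{i,y}\big(\pi_{ji}(+1,y)-\pi_{ji}(-1,y)\big)\langle w|Q_{i,y}|w\rangle.
\end{equation*}
Distinct $Z$-strings are orthonormal as functions of $w$. Hence
\begin{equation*}
\BE_w\mu_j^2\le\frac1q\sum_i\|\pi_{ji}\|_2^2\le\frac1q\sum_i\|\pi_{ji}\|_\infty.
\end{equation*}
Write $\Ent$ for Shannon entropy. A distribution $\pi$ on $2R$ points obeys $\Ent(\pi)\le1+(1-\|\pi\|_\infty)\log(2R)$. On the other hand, subadditivity and the chain rule give
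\begin{equation*}
\sum_{j,i}\BE\Ent(\pi_{ji})\ge\Ent(X|\sigma)\ge mq\log(2R)-s.
\end{equation*}
Together, these imply $\sum_{j,i}\BE\|\pi_{ji}\|_\infty\le(mq+s)/\log(2R)=\alpha mq$.
\end{proof}

This lemma already handles a fixed input.

\begin{lemma}[Collisions for a fixed input]\label{lem:fixed}
Let $m=1$, $P_1=Z_1$, $\theta\le1/6$ and $\alpha\le1/2$. There are labels with $\sigma(X)=\sigma(X')$ such that $U_X|+\rangle^{\otimes n}$ and $U_{X'}|+\rangle^{\otimes n}$ have trace distance at least $\theta/\sqrt2$.
\end{lemma}

\begin{proof}
Draw $X'$ as a conditionally independent copy of $X$ given $\sigma$, independently of $w$. Put $\Delta=v_1(X,w)-v_1(X',w)$. Lemma~\ref{lem:drift} and Eq.~\eqref{eq:moments} give $\BE\Delta^2=2-2\BE\mu_1^2\ge1$ and $\BE\Delta^4\le48$. The two states have overlap $\BE_w\cos(\theta\Delta)$, so their squared trace distance is at least $\BE_w\sin^2(\theta\Delta)$. Since $\sin^2z\ge z^2-z^4/3$, its mean is at least $\theta^2-16\theta^4\ge\theta^2/2$.
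\end{proof}

\subsection{From collisions to norm bounds}

In this subsection, $1/\kappa$ is an integer and we assume
\begin{equation}\label{eq:standing}
\kappa\le\tfrac1{20},\qquad\epsilon\le\kappa^2/20,\qquad\theta=7\epsilon/\kappa^2,\qquad m\ge\kappa^{-4},\qquad\alpha\le\kappa^4.
\end{equation}
Let $\CX_\sigma$ be the set of labels with a given value of $\sigma$. Call $X$ \emph{tame at $w$} if $\|v(X,w)\|_1\le2m$. For $S\subseteq\CX_\sigma$, let $\CK(S,w)$ be the convex hull of the fields $v(X,w)$ of the labels $X\in S$ that are tame at $w$. For $b\in\{\pm1\}^m$, define
\begin{equation}\label{eq:Phi}
\Phi_{S,w}(b)=\min\Big\{m,\ \kappa m+\frac1{2\kappa}\min_{u,u'\in\CK(S,w)}\|u-u'-2\kappa b\|_1\Big\},
\end{equation}
with value $m$ if the hull is empty. We first show that this bounds $\|P(b)\|$, and then that it is usually small.

\begin{proposition}[Collisions certify]\label{prop:sound}
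Suppose that $U_X$ and $U_{X'}$ have diamond distance at most $4\epsilon$ for all $X,X'\in S$. Then $\|P(b)\|\le\Phi_{S,w}(b)$ for all $w$ and $b$.
\end{proposition}

\begin{proof}
Let $v,v'$ be the fields of two labels in $S$ that are tame at $w$. The matrix $W=\theta P(v-v')/m$ is diagonal and traceless, and $\|W\|\le4\theta\le\pi/2$. The difference $\Delta$ between its extreme eigenvalues therefore lies in $[\|W\|,\pi]$. If $W\ne0$, take as input the equal superposition of two extreme basis states, tensored with $|w\rangle$. The two outputs have trace distance $\sin(\Delta/2)\ge\Delta/\pi$. Thus $\|W\|\le4\pi\epsilon$, which gives $\|P(v-v')\|\le2\kappa^2m$.

By convexity, $\|P(u-u')\|\le2\kappa^2m$ for all $u,u'\in\CK(S,w)$. The triangle inequality gives $2\kappa\|P(b)\|\le2\kappa^2m+\|u-u'-2\kappa b\|_1$. The bound $\|P(b)\|\le m$ always holds.
\end{proof}

The steering step uses an adapted version of the classical Riesz product. We write $\BE_b$ for the average over uniform $b\in\{\pm1\}^m$.

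\begin{lemma}[Steering]\label{lem:steer}
There are functions $D_b(X,w)\ge0$ with $\BE[D_b|\CF_0]=1$ for every $b$, and $\BE_bD_b=1$ pointwise, such that the vectors $u_b=\BE[D_bv|\CF_0]$ obey
\begin{equation*}
\BE\,\BE_b\|u_b-\kappa b\|_1\le6\kappa^2m.
\end{equation*}
\end{lemma}

\begin{proof}
Put $d_j=\BE[\,|v_j-\mu_j|\,|\CF_{j-1}]$ and $\kappa_j=\min\{\kappa,d_j/2\}$. Define
\begin{equation*}
\xi_j=\frac{\kappa_j}{d_j}\Big(\sgn(v_j-\mu_j)-\BE[\sgn(v_j-\mu_j)|\CF_{j-1}]\Big),\qquad D_b=\prod_{j=1}^m(1+b_j\xi_j),
\end{equation*}
with $\xi_j=0$ if $d_j=0$. The variable $\xi_j$ is $\CF_j$-measurable and satisfies
\begin{equation*}
|\xi_j|\le1,\qquad\BE[\xi_j|\CF_{j-1}]=0,\qquad\BE[v_j\xi_j|\CF_{j-1}]=\kappa_j.
\end{equation*}
Nonnegativity and both normalizations of $D_b$ follow. Integrating out the factors with indices $m,m-1,\dots,j$ in turn gives
\begin{equation*}
(u_b)_j=\BE\Big[(\mu_j+b_j\kappa_j)\prod_{l<j}(1+b_l\xi_l)\,\Big|\,\CF_0\Big].
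\end{equation*}
The remaining product is nonnegative, has conditional mean one, and averages to one over $b$. Therefore
\begin{equation*}
\BE\,\BE_b|(u_b)_j-\kappa b_j|\le\BE|\mu_j|+\BE(\kappa-\kappa_j).
\end{equation*}
Now $\kappa-\kappa_j=(\kappa-d_j/2)_+$. Jensen's inequality and Eq.~\eqref{eq:moments} yield
\begin{equation*}
\BE(\kappa-\kappa_j)\le\BE\big(\kappa-\tfrac12|v_j-\mu_j|\big)_+\le\kappa\Pr[\,|v_j|<2\kappa\,]+\tfrac12\BE|\mu_j|\le4\kappa^2+\tfrac12\BE|\mu_j|.
\end{equation*}
Finally, Lemma~\ref{lem:drift} and Cauchy--Schwarz give $\sum_j\BE|\mu_j|\le\sqrt\alpha\,m\le\kappa^2m$. Sum over $j$.
\end{proof}

For $S\subseteq\CX_\sigma$, let $\miss(S,w)$ be the fraction of labels in $\CX_\sigma$ that are tame at $w$ and whose field is not within $\ell_1$-distance $\kappa^2m$ of $\CK(S,w)$. In particular, $\miss(\CX_\sigma,w)=0$.

\begin{proposition}[The certified bound is usually small]\label{prop:complete}
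There is a function $E(\sigma,w)\ge0$ with mean at most $8\kappa^2m$ such that, for every $\sigma$, $w$ and $S\subseteq\CX_\sigma$,
\begin{equation*}
\BE_b\Phi_{S,w}(b)\le2\kappa m+\frac{E(\sigma,w)+4m\miss(S,w)}{\kappa}.
\end{equation*}
\end{proposition}

\begin{proof}
Set $E=E_1+E_2$, where
\begin{equation*}
E_1=\BE_b\|u_b-\kappa b\|_1,\qquad E_2=2\,\BE\big[\|v\|_1\mathbf 1\{\|v\|_1>2m\}\,\big|\,\CF_0\big].
\end{equation*}
For each fixed $w$, the variable $\|v\|_1$ has mean at most $m$, variance at most $m$, and second moment at most $m^2$. It exceeds $2m$ with probability at most $1/m$. Cauchy--Schwarz gives $\BE E_2\le2\sqrt m\le2\kappa^2m$, and Lemma~\ref{lem:steer} gives $\BE E_1\le6\kappa^2m$.

If $\CK=\CK(S,w)$ is empty, then $E_2+4m\miss(S,w)\ge4m$ and the claim is trivial. Otherwise, let $\dist(\cdot)$ be the $\ell_1$-distance to $\CK$. This is a convex function, so
\begin{equation*}
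\BE_b\dist(u_b)\le\BE_b\BE[D_b\dist(v)|\CF_0]=\BE[\dist(v)|\CF_0]\le\kappa^2m+4m\miss(S,w)+E_2.
\end{equation*}
The last step uses $\dist(v)\le\|v\|_1+2m$, which is at most $4m$ for tame labels and at most $2\|v\|_1$ for the others. In Eq.~\eqref{eq:Phi}, choose $u$ and $u'$ nearest to $\kappa b$ and $-\kappa b$. Since $b$ and $-b$ have the same distribution,
\begin{equation*}
\BE_b\Phi_{S,w}(b)\le\kappa m+\kappa^{-1}\BE_b\dist(\kappa b)\le\kappa m+\kappa^{-1}\big(E_1+\BE_b\dist(u_b)\big).
\end{equation*}
Combine the two displays.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:pauli}: Arbitrary circuits}\label{sec:prooflower}

Let $R$ be the largest power of two not exceeding $n^{\gamma/2}$. Each choice of $\theta$ below is at least $\epsilon$, so $q\le\tau^2$ and $qR\le n^{r-\gamma/2}$. For large $n$, we can therefore take all $Q_{i,y}$ to have weight $r$. Lemma~\ref{lem:description} gives $s=\CO(MN\log n)$ whenever $MN$ is polynomially bounded, while $\log(2R)\ge(\gamma/2)\log n$. Hence, for every constant $\alpha_0>0$ and every polynomial bound on $m$, there is a constant $c'>0$ such that
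\begin{equation}\label{eq:short}
MN\le c'mq\quad\text{implies}\quad\alpha\le\alpha_0\quad\text{for large }n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C_0=8000$. In each of the following three arguments, we suppose that every $H_X$ has an accurate $(M,N)$-mixture and choose one for each $X$.

\emph{All inputs.} Take $m=\lceil n/2\rceil$, $P_j=Z_j$, $\kappa=1/20$ and $\theta=7\epsilon/\kappa^2$. Let $\sigma(X)$ be the description of the chosen mixture. If $MN\le c'mq$, then Eq.~\eqref{eq:short} with $\alpha_0=\kappa^4$ ensures Eq.~\eqref{eq:standing}. Labels with equal descriptions have evolutions within diamond distance $\epsilon+2\epsilon+\epsilon=4\epsilon$. Choose $(\sigma,w)$ with $E(\sigma,w)\le8\kappa^2m$, and apply Propositions~\ref{prop:sound} and~\ref{prop:complete} to $S=\CX_\sigma$. They give
\begin{equation*}
\BE_b\|P(b)\|\le10\kappa m=m/2.
\end{equation*}
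But $\|\sum_jb_jZ_j\|=m$ for every $b$. So $MN>c'mq$, which is $\Omega(n\tau^2)$ by Eq.~\eqref{eq:q}.

\emph{Fixed input.} Take $m=1$, $P_1=Z_1$ and $\theta=6\epsilon$, and define $\sigma$ in the same way. Equal descriptions force the ideal outputs on $|+\rangle^{\otimes n}$ to lie within trace distance $4\epsilon<\theta/\sqrt2$. Lemma~\ref{lem:fixed} and Eq.~\eqref{eq:short} give $MN=\Omega(q)=\Omega(\tau^2)$.

\emph{Fixed input, any number of circuits.} If $\lambda t<6\sqrt\epsilon$, then $N\ge1>\lambda^2t^2/(36\epsilon)$. Otherwise take $m=1$, $P_1=Z_1$ and a rational $\theta\in[5\sqrt\epsilon,6\sqrt\epsilon]$. The output $\rho$ of an accurate mixture and the ideal output $|\psi\rangle$ satisfy $\langle\psi|\rho|\psi\rangle\ge1-\epsilon$. This expression is linear in $\rho$, so one circuit of the mixture satisfies the same inequality. Its output is within trace distance $\sqrt\epsilon$ of $|\psi\rangle$. Let $\sigma(X)$ describe this circuit alone. Equal descriptions now force the ideal outputs to lie within $2\sqrt\epsilon+2\epsilon<\theta/\sqrt2$. Lemma~\ref{lem:fixed} and Eq.~\eqref{eq:short}, applied with one circuit, give $N=\Omega(q)=\Omega(\lambda^2t^2/\epsilon)$.

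The third argument also applies to mixtures that are accurate on all inputs. For each part of the theorem, use the family that corresponds to the larger of the two summands.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pauli}]
Take $R=2^{\lfloor n/8\rfloor}$. Then $qR\le2^{3n/8}$, so the second register has enough $Z$-strings. When $MN\le n\tau^2$, each Pauli rotation and each probability can be recorded to the precision of Lemma~\ref{lem:description} with $\CO(n)$ bits. Since $\log(2R)\ge n/8$, Eq.~\eqref{eq:short} holds again and the three arguments are unchanged. A single circuit with $N\le n^2\tau^2$ two-qubit gates has $s=\CO(N\log(n\tau/\epsilon))$. The first argument forces $\alpha>\kappa^4$, that is, $s=\Omega(mq\log(2R))=\Omega(n^2\tau^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:confidence}: Efficient compilers}

We first treat one block of strings $P_1,\dots,P_m$. For each setting $\omega$ of the compiler's coins, let $\sigma(X)$ be the description of its output on $H_X$. Malformed outputs receive a fixed string. Call $X$ a \emph{failure} if the output is not an $(M,N)$-mixture with error at most $\epsilon$.

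Put $B=|\CX|$, which is a power of two, and $T=(17/\kappa^2)^m$. Draw hash functions $h:\CX\to[B]$ and $g:\{0,1\}^s\to[B]$ as uniformly random affine maps over $\mathbb F_2$, independently of each other and of $\omega$. The values of each function are uniform and pairwise independent. We say that $X$ is \emph{admitted} if
\begin{equation}\label{eq:admit}
h(X)\,g(\sigma(X))\le2m^2TB.
\end{equation}
This use of hashing follows Goldwasser and Sipser~\cite{gs}. The product of two hash values lets us thin out the sets $\CX_\sigma$ without knowing their sizes. Let $S_\sigma$ be the set of admitted labels in $\CX_\sigma$, and define
\begin{equation*}
\Phi(b)=\min_{\sigma,w}\Phi_{S_\sigma,w}(b).
\end{equation*}

\begin{proposition}[A reliable compiler yields certificates]\label{prop:protocol}
Assume Eq.~\eqref{eq:standing} and $2m^2T(1+\ln B)\,\delta\le2^{-m}$. For every block $P_1,\dots,P_m$ on whose Hamiltonians $H_X$ the compiler has failure probability at most $\delta$, the following statements hold.
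\begin{enumerate}
\item[(a)] With probability at least $1-2^{-m}$ over $(\omega,g,h)$, we have $\|P(b)\|\le\Phi(b)$ for all $b$.
\item[(b)] $\BE_{\omega,g,h}\BE_b\Phi(b)\le19\kappa m$.
\item[(c)] Given the block, $b$ and $(\omega,g,h)$, the number $\Phi(b)$ is the minimum over witnesses of a value computable by a circuit. The circuit does not depend on the block, and its size is polynomial in $n,m,q,R$ and the size of the compiler.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For fixed $\omega$ and $X$, the pair $(h(X),g(\sigma(X)))$ is uniform on $[B]^2$. The probability of admission is thus at most
\begin{equation*}
\frac1{B^2}\sum_{i=1}^B\frac{2m^2TB}{i}\le\frac{2m^2T(1+\ln B)}{B}.
\end{equation*}
The expected number of failures is at most $\delta B$, so the expected number of admitted failures is at most $2^{-m}$. If there are none, every $S_\sigma$ meets the assumption of Proposition~\ref{prop:sound}.

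(b) Fix $\omega$. Proposition~\ref{prop:complete} applies to the resulting function $\sigma$, whether or not the outputs are accurate. Call a value $\sigma$ \emph{good} if $E(\sigma,w)\le16\kappa^2m$ for some $w$. By Markov's inequality, the sets $\CX_\sigma$ with good $\sigma$ contain at least $B/2$ labels. The event $g(\sigma)\le m|\CX_\sigma|$ has probability $\min\{1,m|\CX_\sigma|/B\}$. Among the good values, either one such event is certain or the probabilities sum to at least $m/2$. By Fact~\ref{fact:pairwise}, one of them occurs except with probability $2/m$. The exceptional case contributes at most $2$ to the mean of $\Phi$.

Now fix $g$, a good $\sigma$ with $g(\sigma)\le m|\CX_\sigma|$, and a corresponding $w$. These choices do not depend on $h$. A label $X\in\CX_\sigma$ is admitted whenever $h(X)\le2mTB/|\CX_\sigma|$. These events are pairwise independent, and each has probability at least $\min\{1,mT/|\CX_\sigma|\}$.

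Tile $\mathbb R^m$ by cubes of side $\kappa^2$. A cube that meets the $\ell_1$-ball of radius $2m$ lies inside the ball of radius $3m$, whose volume is $(6m)^m/m!\le17^m$. So the fields of tame labels occupy at most $T$ cubes. Consider a cube that holds the fields of $\nu\ge1$ tame labels of $\CX_\sigma$. By Fact~\ref{fact:pairwise}, none of these labels is admitted with probability at most $|\CX_\sigma|/(mT\nu)$. If one is admitted, then all $\nu$ fields are within distance $\kappa^2m$ of $\CK(S_\sigma,w)$. Therefore
\begin{equation*}
\BE_h\miss(S_\sigma,w)\le\sum_{\text{cubes}}\frac{\nu}{|\CX_\sigma|}\cdot\frac{|\CX_\sigma|}{mT\nu}\le\frac1m.
\end{equation*}
Proposition~\ref{prop:complete} now bounds the mean of $\Phi$ by $2+2\kappa m+16\kappa m+4/\kappa$. This is at most $19\kappa m$, because $\kappa m\ge\kappa^{-3}$.

(c) A witness consists of $w$ and two convex combinations of labels. By Carath\'eodory's theorem, $m+1$ labels suffice for each. The fields are rational because $\sqrt q$ is an integer. For given labels, optimal weights solve a linear program and so have polynomial length. The circuit builds each $H_X$ and runs the compiler on it with coins $\omega$. It checks that all labels are admitted, are tame at $w$, and share one description. It then evaluates the expression in Eq.~\eqref{eq:Phi} at the two given points. On an invalid witness it returns $m$.
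\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
Let $\beta$ come from the hypothesis. Choose $\kappa\le\beta^2/60$ with $1/\kappa$ an integer, and set $C_0=20/\kappa^2$ and $\theta=7\epsilon/\kappa^2$. Write $\ell=\min\{\log(1/\delta),n^a\}$. Since $\delta\le1/2$, every Hamiltonian in the class has an accurate $(M,N)$-mixture, so Theorem~\ref{thm:lower} gives Eq.~\eqref{eq:lower}. It remains to prove $MN=\Omega(\ell\tau^2)$ when $\ell>n$.

Put $n'=\lceil n/2\rceil$, $L=\lfloor(n')^a\rfloor$ and $m=\lfloor c_1\ell\rfloor$. Choose $R$ and the $Q_{i,y}$ as in Appendix~\ref{sec:prooflower}. We have $\delta\le2^{-\ell}$ and $\ell>n$, while $\ln B$ is polynomial in $n$. For a small enough constant $c_1>0$ and all large $n$, it follows that
\begin{equation*}
\kappa^{-4}\le m\le\kappa L,\qquad2m^2T(1+\ln B)\,\delta\le2^{-m},\qquad L2^{-m}\le\tfrac13.
\end{equation*}
Suppose that $\ell>n$ and $MN\le c'mq$ for infinitely many $n$, where $c'$ comes from Eq.~\eqref{eq:short} with $\alpha_0=\kappa^4$. For strings $P_j$ of weight $k$, the Hamiltonians $H_X$ are $(k+r)$-local and have strength at most $\lambda$. So Proposition~\ref{prop:protocol} applies to every such block.

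Given an instance $G=\sum_{j=1}^Lb_jP_j$ on $n'$ qubits, split its terms into blocks of size $m$ and a remainder of fewer than $m$ terms. Draw $(\omega,g,h)$ for each block. Accept if there are witnesses whose values, added over the blocks and increased by $m$, total at most $\beta L$.

If $\|G\|>\beta L$, then part (a) and the triangle inequality bound the acceptance probability by $L2^{-m}\le1/3$. Next, fix any list of strings and take uniform signs. By part (b), the smallest attainable total has mean at most $19\kappa L+m\le20\kappa L$. The rejection probability, averaged over the signs, is thus at most $20\kappa/\beta$. Hence all but a fraction $60\kappa/\beta\le\beta$ of the sign vectors are accepted with probability at least $2/3$.

We remove the randomness by Adleman's argument~\cite{adleman}. Repeat the test polynomially many times and require witnesses for a majority of the repetitions. Hoeffding's inequality and a union bound over all instances give one choice of coins that rejects every instance with acceptance probability at most $1/3$ and accepts every instance with acceptance probability at least $2/3$. By part (c), fixing these coins yields a $\beta$-verifier of polynomial size for infinitely many $n'$. This contradicts the hypothesis. Therefore $MN>c'mq=\Omega(\ell\tau^2)$ for all large $n$ with $\ell>n$, as required.
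\end{proof}

\end{document}
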